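\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbC}{\mathbb{C}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\dbT}{\mathbb{T}}
\newcommand{\dbE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

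\title{\bf The $H$-Closure of Two Conductors in Prescribed Proportions\\ Need Not Be Semialgebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the set of effective matrices obtained by mixing two anisotropic conductors with fixed orientations and prescribed proportions. For ordered conductors, and for all planar ones, this set is described by algebraic inequalities and consists of laminates of bounded rank. We prove that both properties fail in every dimension $n\ges3$, for an explicit open set of non-ordered pairs and every proportion $0<\theta\les2/3$ of the second material. For these pairs the set is not semialgebraic, and it contains matrices that no laminate of finite rank with the same proportions attains. On an interval of proportions we compute completely the face on which $n-2$ conductivities equal their arithmetic means. Part of its boundary is transcendental. In a three-dimensional example with rational data, the optimal conductivity is $\frac{19}{15}+\frac7{20}e^{-2/15}$. For $n\ges4$ and a smaller open set of pairs, the two negative conclusions also hold when the proportions are free.

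\medskip

\noindent{\bf Keywords:} $H$-convergence, $G$-closure, anisotropic conductors, lamination, optimal bounds, semialgebraic set, martingale.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 35B27, 49J20, 49J45, 74Q20, 14P10.

\section{Introduction}

Let a body $\Omega\subseteq\dbR^n$ be built from two materials whose conductivity matrices $A_0,A_1$ are symmetric and positive definite. The materials may be placed freely but may not be rotated. Write $A(t)=(1-t)A_0+tA_1$. If $\chi(\cdot)$ is the characteristic function of the region filled with $A_1$, the steady temperature produced by a source $g$ solves
\begin{equation}
-\nabla\cdot\big(A(\chi(x))\nabla y(x)\big)=g\quad\hbox{in }\Omega,\qquad y\big|_{\partial\Omega}=0.
\end{equation}
To relax an optimal control problem for $\chi(\cdot)$, one passes to the $H$-limits of such coefficients. These have a local description. For a measurable $\chi:\dbT^n\to\{0,1\}$, where $\dbT^n=\dbR^n/\mathbb{Z}^n$, define the symmetric matrix $A^\chi$ by
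\begin{equation}\label{cell}
\langle A^\chi\xi,\xi\rangle=\min_{\varphi\in W^{1,2}(\dbT^n)}\int_{\dbT^n}\langle A(\chi)(\xi+\nabla\varphi),\xi+\nabla\varphi\rangle\,dx,
\end{equation}
and let $G_\theta$ be the closure of $\{A^\chi\mid\int\chi=\theta\}$. Then $a(\cdot)$ is the $H$-limit of some sequence $A(\chi_k(\cdot))$ with $\chi_k\to\theta(\cdot)$ weakly$^*$ if and only if $a(x)\in G_{\theta(x)}$ almost everywhere (see \cite{Allaire,BB}). In particular, the $H$-closure with free proportions is
$$\overline{\{A_0,A_1\}}^{\,H}=\bigcup_{0\les\theta\les1}G_\theta.$$

Lou and Yong \cite{LY} optimized the principal eigenvalue over such closures, with attention to pairs for which neither $A_0\les A_1$ nor $A_1\les A_0$ holds. Their problem has a single state, which allowed them to derive optimality conditions without knowing the closure. They observed that it can be non-convex and can be larger than the two standard families of sequential laminates. The present paper asks what this closure looks like.

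For isotropic materials, $G_\theta$ was found by Murat and Tartar (see \cite{Tartar}) and by Lurie and Cherkaev \cite{LC}. Ordered anisotropic pairs were treated by Milton and Kohn \cite{MK} and by Grabovsky \cite{Grabovsky}. Nesi's work \cite{Nesi} removes the ordering in the plane; a recent account with a closed formula is in \cite{Bogdan1}. In all these cases $G_\theta$ consists of laminates of bounded rank, and it is {\it semialgebraic}: a finite union of sets, each defined by finitely many polynomial equations and inequalities. Laminates are known to be insufficient for two phases with coupled potentials \cite{Bogdan1}, or when one geometry must serve several contrasts \cite{Bogdan2}. Those results do not concern the set $G_\theta$ of one scalar equation.

We show that the classical picture breaks down for non-ordered pairs as soon as $n\ges3$. Our assumption is the following.

\medskip

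{\bf(H)} $n\ges3$. The eigenvalues $\mu_1,\dots,\mu_n$ of $A_0^{-1}A_1$ all differ from $1$ and can be numbered so that
$$\mu_1<1<\mu_2,\qquad 0<\frac1{1-\mu_1}+\frac1{1-\mu_2}<\frac23.$$

This is an open condition, and it allows arbitrarily small contrast. A linear change of variables acts on $A_0$, $A_1$ and $G_\theta$ by the same congruence, so we may take
\begin{equation}\label{normal}
A_0=I,\qquad A_1=\diag(\mu_1,\dots,\mu_n).
\end{equation}
Every $A^*\in G_\theta$ satisfies $A^*\les A(\theta)$. Hence, if $A^*_{ll}=A(\theta)_{ll}$ for all $l\ges3$, then $A^*=\diag(a,A(\theta)'')$. Here $a$ belongs to the space $\dbS^2$ of real symmetric $2\times2$ matrices, and $A(\theta)''$ is the lower right block of $A(\theta)$. This leads to the following problem.

\medskip

{\bf Problem ($F_\theta$).} Determine the {\it arithmetic face}
$$F_\theta=\big\{a\in\dbS^2\bigm|\diag(a,A(\theta)'')\in G_\theta\big\}.$$

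Under (H), we solve Problem ($F_\theta$) on an explicit interval of proportions, and we find a piece of $\partial F_\theta$ for every $0<\theta\les2/3$ (Theorem \ref{main}). In suitable coordinates this piece is a surface of revolution generated by a hyperbolic tangent. Consequently, for these pairs and proportions, $G_\theta$ is not semialgebraic and is not exhausted by laminates of finite rank (Theorem \ref{trans}). By the Tarski--Seidenberg theorem \cite{BCR}, no family of polynomial bounds depending semialgebraically on finitely many parameters can then describe $G_\theta$. Two materials and three dimensions are the smallest numbers for which this can happen.

The source of the phenomenon is the non-convexity noted in \cite{LY}. The face contains the planar closure, but it is also convex, because two composites with equal proportions can be stacked along the third axis. The convex combinations can be laminated in the plane again, and the results stacked again. We show that each repetition up to the limit is needed, and that no microstructure does better than this limit.

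Several of our tools have well-known origins. The bound is an envelope of translation bounds in the sense of \cite{Tartar,LC}. Its proof for arbitrary microstructures is related to M\"uller's theorem on diagonal matrices \cite{Muller} and the Haar--Riesz estimates of \cite{LMM}. It uses bi-martingales \cite{AH} and random grids, as in \cite{NTV}. The optimal construction is a differential scheme (compare \cite{Avellaneda}). Laminates of infinite rank were used for polycrystals in \cite{NM}.

Section 2 collects elementary properties of $F_\theta$ and finds its lower boundary. Section 3 gives a general method for bounding $F_\theta$ from above. The main theorems are stated and proved in Section 4. Section 5 contains an example, and Section 6 some remarks.

\section{The Arithmetic Face and Its Properties}

Until Section 5 we assume (H) and \eqref{normal}. We split vectors as $x=(x',x'')$, where $x'$ has two components. For a Hermitian matrix $M$ we write $M[\zeta]=\zeta^*M\zeta$. A $2\times2$ Hermitian matrix is {\it indefinite} if its determinant is negative. Set
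$$B=\begin{pmatrix}\mu_1&0\\0&\mu_2\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad K(\lambda)=I-\lambda T.$$
Then $T[\zeta]=2\det({\rm Re}\,\zeta,{\rm Im}\,\zeta)$. For $0\les\lambda<1$ we have $K(\lambda)>0$ and $K(\lambda)^{-1}=(I+\lambda T)/(1-\lambda^2)$. Define $\tau$, $R$ and $\theta_*$ by
\begin{equation}\label{tauR}
S_B\equiv(I-B)^{-1}=\tau I+RP,\qquad\theta_*=1-\tau.
\end{equation}
Thus $\mu_1=(R-\theta_*)/(R+\tau)$ and $\mu_2=(R+\theta_*)/(R-\tau)$. From (H) and $\mu_1>0$ we get
\begin{equation}\label{range}
0<\tau<\frac13,\qquad\frac23<\theta_*<R,\qquad\nu\equiv\sqrt{\mu_1\mu_2}<1.
\end{equation}

We recall the lamination formula \cite{Allaire,Milton}. If $A_i^*\in G_{t_i}$ for $i=1,2$, $0\les p\les1$ and $|e|=1$, then
\begin{equation}\label{lam}
\cH[A^*_1,A^*_2;p,e]=(1-p)A^*_1+pA^*_2-\frac{p(1-p)(A^*_1-A^*_2)ee^\top(A^*_1-A^*_2)}{e^\top[pA^*_1+(1-p)A^*_2]e}
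\end{equation}
belongs to $G_t$, with $t=(1-p)t_1+pt_2$. The {\it laminates of rank} $0$ are $A_0$ and $A_1$, with proportions $0$ and $1$. A laminate of rank at most $m+1$ and proportion $t$ is obtained by \eqref{lam} from two laminates of rank at most $m$ and proportions $t_1,t_2$. All normals are allowed.

Let $0<\theta\les1$ and $a\in F_\theta$. The arithmetic and harmonic mean bounds give $a_{11}<1<a_{22}$. Hence $I-a$ is indefinite, and we may replace $F_\theta$ by the compact set of indefinite matrices
$$\sS_\theta=\big\{S=\theta(I-a)^{-1}\bigm|a\in F_\theta\big\}.$$
We attach coordinates $\sigma\in\dbR$ and $r\ges0$ to each $S\in\dbS^2$ by writing
\begin{equation}\label{coord}
S=\sigma I+RP+X,\qquad\tr X=0,\qquad\det X=-r^2.
\end{equation}
The matrices with given $(\sigma,r)$ form a circle $\cC(\sigma,r)$. For instance, $\sS_1=\cC(\tau,0)$. We will use that, for real $\alpha,\beta$, the eigenvalues of $\alpha I+X+\beta T$ are $\alpha\pm\sqrt{r^2+\beta^2}$.

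\begin{proposition}\label{basic}
{\rm(i)} $F_\theta$ is convex.

{\rm(ii)} If $\cC(\sigma,r)\subseteq\sS_\theta$ and $0\les h<\theta$, then $\cC(\sigma-\frac h2,r+\frac h2)\subseteq\sS_{\theta-h}$.
\end{proposition}

\begin{proof}
(i) Let $A_i^*=\diag(a_i,A(\theta)'')$ and let $e$ be the last coordinate vector. Then $(A_1^*-A_2^*)e=0$, so \eqref{lam} is a convex combination.

(ii) When $e''=0$, formula \eqref{lam} averages the lower blocks and acts on the upper blocks as the planar lamination formula. So $\tilde a=\cH[a,I;p,e]\in F_{\theta-h}$ for $a\in F_\theta$, $p=h/\theta$ and any unit vector $e\in\dbR^2$. The Sherman--Morrison formula gives
$$I-\tilde a=(1-p)\big[(I-a)^{-1}-pee^\top\big]^{-1}.$$
Thus $S$ is replaced by $S-hee^\top$. Choose $e$ with $Xe=-re$. The matrices so obtained fill the required circle.
\end{proof}

\begin{lemma}\label{inv}
Let $M_1\les M_2$ be indefinite. Then every Hermitian matrix between them is indefinite, and $M_2^{-1}\les M_1^{-1}$.
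\end{lemma}

\begin{proof}
A matrix above $M_1$ has a positive eigenvalue, and a matrix below $M_2$ has a negative one. Along the segment from $M_1$ to $M_2$, the inverse therefore exists, and its derivative is $-M^{-1}(M_2-M_1)M^{-1}\les0$.
\end{proof}

The lower boundary of the face is the known planar one \cite{Nesi,Bogdan1}. We include the proof in our coordinates. Put
\begin{equation}
\underline\sigma_\theta(r)=\tau-\frac{1-\theta}{1-\nu^2}+\sqrt{r^2+\frac{\nu^2(1-\theta)^2}{(1-\nu^2)^2}}.
\end{equation}
This function is strictly increasing, and it equals $\tau-\frac{1-\theta}2$ at $r=\frac{1-\theta}2$.

\begin{proposition}\label{lower}
Let $0<\theta<1$. Then $\sigma\ges\underline\sigma_\theta(r)$ on $\sS_\theta$, and $\cC(\underline\sigma_\theta(r),r)\subseteq\sS_\theta$ for $0\les r\les\frac{1-\theta}2$.
\end{proposition}

\begin{proof}
Let $h=1-\theta$. For $U,V>0$ with $U-V$ invertible, simultaneous diagonalization gives
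\begin{equation}\label{harm}
\big(hU^{-1}+\theta V^{-1}\big)^{-1}=U-\theta\big[(U-V)^{-1}-hU^{-1}\big]^{-1}=V+h\big[(U-V)^{-1}+\theta V^{-1}\big]^{-1}.
\end{equation}
Take $0<\lambda<\nu$, $U=K(\lambda)$ and $V=B-\lambda T>0$. For complex periodic $\varphi$ we have $\int T[\zeta+\nabla'\varphi]=T[\zeta]$. In \eqref{cell}, with $\xi=(\zeta,0)$, discard the terms in $\nabla''\varphi$, subtract $\lambda$ times this identity, and minimize over all fields with mean $\zeta$. It follows that $a-\lambda T$ dominates the left side of \eqref{harm} for every $a\in F_\theta$. That is,
$$S^{-1}\les(S_B-hU^{-1})^{-1}.$$
The matrix $S_B-hU^{-1}=S_B(\theta U+hV)U^{-1}$ is indefinite. By Lemma \ref{inv}, and letting $\lambda\to\nu$, we obtain $S\ges S_B-hK(\nu)^{-1}$. This is the inequality $\sigma\ges\underline\sigma_\theta(r)$.

Now let $S\in\cC(\underline\sigma_\theta(r),r)$ with $r<h/2$. Then $M=(S_B-S)/h>0$, and $K(\nu)^{-1}-M$ is singular and nonnegative. So is $Y+\nu T$, where $Y=M^{-1}-I$. Hence $Y>0$ and $\det Y=\det B$, which gives $\tr[B(B+Y)^{-1}]=1$. We can therefore write
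$$(B+Y)^{-1}=\sum_{k=1}^2\beta_k\frac{v_kv_k^\top}{v_k^\top Bv_k},\qquad|v_k|=1,\quad\beta_k>0,\quad\beta_1+\beta_2=1.$$
The corresponding sequential laminate of $I$ with base $B$ (\cite[Lemma 2.2.3]{Allaire}) is an $a\in F_\theta$ with $h(a-B)^{-1}=S_B+\theta(B+Y)^{-1}$. By \eqref{harm} with $U=I+Y$ and $V=B+Y$, we get $\theta(I-a)^{-1}=S_B-hM=S$. The case $r=h/2$ follows by closedness.
\end{proof}

\section{A Jensen Inequality on the Face}

A periodic mixture whose effective matrix lies on the face does not depend on $x''$. A limit of mixtures is much less rigid: the currents may oscillate in $x''$ on arbitrarily many scales. This section shows how to control all those scales at once.

\begin{definition}\label{adm}
A continuous function $f:[0,1]\times\dbC^2\to\dbR$, positively homogeneous of degree two in its second variable, is {\it admissible} if the following hold.

(a) $f(t,\cdot)$ is convex for every $t$.

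(b) For every $(\bar t,\bar\zeta)$ there are a number $\lambda\in[0,1]$ and a real affine function $l$ such that $f(t,\zeta)\ges l(t,\zeta)+\lambda T[\zeta]$ everywhere, with equality at $(\bar t,\bar\zeta)$.

(c) $f(0,\zeta)\les|\zeta|^2$ and $f(1,\zeta)\les B^{-1}[\zeta]$.
\end{definition}

\begin{theorem}\label{jensen}
If $f$ is admissible, then
$$a^{-1}[\zeta]\ges f(\theta,\zeta),\qquad\forall\,\theta\in[0,1],\quad a\in F_\theta,\quad\zeta\in\dbC^2.$$
\end{theorem}

For the proof, we average over boxes that are refined alternately in $x'$ and in $x''$. Fix an integer $\Lambda\ges2$ and a number $L\ges1$. Let $\omega$, $\gamma$, $Z$ be independent and uniformly distributed on $\dbT^n$, $[0,1]$, $[0,1)^n$, respectively. Put $\ell_j=L\Lambda^{\gamma-j}$ for $j\ges0$. Let $\cF_{2j}$ be generated by $\omega$, $\gamma$ and the first $j$ digits, in base $\Lambda$, of all coordinates of $Z$. To obtain $\cF_{2j+1}$, add the next digit of $Z_1$ and of $Z_2$. For $g\in L^2(\dbT^n)$, set
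$$g_m=\dbE\big[g(\omega+\ell_0Z)\bigm|\cF_m\big].$$
Thus $g_{2j}$ is an average of $g$ over a cube of side $\ell_j$, and $g_{2j+1}$ is an average over a box with sides $\ell_{j+1}$ in $x'$ and $\ell_j$ in $x''$. The martingale $g_m$ converges in $L^2$ to $g_\infty=g(\omega+\ell_0Z)$, and the point $\omega+\ell_0Z$ is uniformly distributed on $\dbT^n$. Finally, let
$$\varepsilon(\chi)^2=\sum_{0\ne k\in2\pi\mathbb{Z}^n}\frac{|k''|^2}{|k|^2}|\hat\chi(k)|^2.$$

\begin{lemma}\label{mart}
There is a $C=C(n)$ such that, for every measurable $\chi:\dbT^n\to\{0,1\}$ and every divergence free $J\in L^2(\dbT^n;\dbC^n)$,
\begin{equation}\label{vert}
\sum_{j\ges0}\dbE|\chi_{2j+2}-\chi_{2j+1}|^2\les C\Lambda\,\varepsilon(\chi),
\end{equation}
\begin{equation}\label{hor}
\sum_{j\ges0}\dbE\Big|\dbE\big[T[J'_{2j+1}-J'_{2j}]\bigm|\cF_{2j}\big]\Big|\les\frac{C}{\sqrt{\log\Lambda}}\|J\|_2^2.
\end{equation}
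\end{lemma}

\begin{proof}
The linear operations below act in $Z$ and do not depend on $\omega$. Different Fourier modes therefore stay orthogonal after averaging in $\omega$, and it suffices to prove each quadratic estimate for one mode $k\ne0$. Recall that the average of $e^{ik\cdot x}$ over a cube of side $\ell$ is its value at the center times a factor that depends only on $k,\ell$ and has modulus at most $\min\{1,C/(|k|\ell)\}$.

For $g=e^{ik\cdot x}$, this gives
$$|g_{2j+2}-g_{2j+1}|\les C\min\Big\{|k''|\ell_j,\frac\Lambda{|k|\ell_j}\Big\}.$$
Summing two geometric series, we find $\sum_j|g_{2j+2}-g_{2j+1}|^2\les C\Lambda|k''|/|k|$. The Cauchy--Schwarz inequality in $k$ yields \eqref{vert}.

We turn to \eqref{hor}. Given $\cF_{2j}$, the increment $d_j=J'_{2j+1}-J'_{2j}$ is a function of $x'$ on a square $D$ of side $\ell_j$. Give $D$ its normalized measure, and let
$$\sZ=\big\{(-\partial_2\psi,\partial_1\psi)\bigm|\psi\in W^{1,2}_0(D;\dbC)\big\}\subseteq L^2(D;\dbC^2).$$
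This is a closed subspace, and $T[z]$ has mean zero for every $z\in\sZ$. Comparing $d_j$ with its orthogonal projection onto $\sZ$, we get
\begin{equation}\label{proj}
\big|\dbE\big[T[d_j]\bigm|\cF_{2j}\big]\big|\les2\|d_j\|_{L^2(D)}\dist(d_j,\sZ).
\end{equation}
Let $J=ve^{ik\cdot x}$, with $|v|=1$ and $v\cdot k=0$. Put $\rho=|k|\ell_j$ and $\varpi(\rho)=\min\{\rho,1/\rho\}$. We claim that
\begin{equation}\label{mode}
\dist(d_j,\sZ)^2\les C\big[\varpi(\rho)+\varpi(\rho/\Lambda)\big].
\end{equation}
For $\rho\les1$ this follows from $|d_j|\les C\rho$, and for $\rho\ges\Lambda$ from $|d_j|\les C\Lambda/\rho$.

Let $1<\rho<\Lambda$. The average of $J'$ in $x''$ over the cube is
$$V(x')=bv'e^{ik'\cdot x'},\qquad|b|\les\min\{1,C/(|k''|\ell_j)\},$$
and $|d_j-V|\les C(\rho/\Lambda+1/\rho)$. If $|k''|\ges|k'|$, then $|V|\les C/\rho$ and we are done. Otherwise $|k'|\ges|k|/2$. Since $|v'\cdot k'|\les|k''|$, the component of $V$ along $k'$ has modulus at most $C/\rho$. The other component equals $(-\partial_2\psi,\partial_1\psi)$, where $|\psi|\les C/|k|$ and $|\nabla\psi|\les C$. Multiply $\psi$ by $\min\{1,|k|\dist(x',\partial D)\}$. This produces an element of $\sZ$, and it changes the field by at most $C$ on a fraction at most $C/\rho$ of $D$. Hence \eqref{mode} holds.

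Averaging in $\gamma$, we have for every $c>0$
$$\dbE\sum_{j\ges0}\varpi(c\ell_j)\les\frac1{\log\Lambda}\int_0^\infty\varpi(\rho)\frac{d\rho}\rho=\frac2{\log\Lambda}.$$
The distance to $\sZ$ is the norm of a linear projection. So, for general $J$,
$$\sum_j\dbE\dist(d_j,\sZ)^2\les\frac C{\log\Lambda}\|J\|_2^2.$$
Martingale increments are orthogonal, whence $\sum_j\dbE|d_j|^2\les\|J\|_2^2$. Now \eqref{hor} follows from \eqref{proj} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jensen}]
We may assume $|\zeta|=1$. Constants $C$ now depend only on $A_1$, $n$ and $f$. Let $\chi$ have mean $\theta$, and let $\bar\mu=\max_l\mu_l$. For $l\ges3$ and every periodic $\varphi$,
$$A^\chi_{ll}\les A(\theta)_{ll}+2(\mu_l-1)\int\chi\,\partial_l\varphi+\bar\mu\int|\nabla\varphi|^2.$$
Minimize the right side by Fourier series. As $\mu_l\ne1$, this gives
\begin{equation}\label{defect}
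\varepsilon(\chi)^2\les C\sum_{l\ges3}\big(A(\theta)_{ll}-A^\chi_{ll}\big).
\end{equation}
Let $J=A(\chi)(\xi+\nabla\varphi)$ be the current of the cell problem, with $\xi\in\dbC^n$ chosen so that $J$ has mean $(\zeta,0)$. It is divergence free. By Meyers' estimate \cite{Meyers}, $\|J\|_p\les C$ for some $p>2$ independent of $\chi$. By (c),
\begin{equation}\label{energy}
(A^\chi)^{-1}[(\zeta,0)]=\int A(\chi)^{-1}[J]\ges\dbE f(\chi_\infty,J'_\infty).
\end{equation}

We now remove from $\chi_m$ the increments caused by refinement in $x''$. Fix $\delta>0$, and let
$$V_m=\sum_{2j+2\les m}(\chi_{2j+2}-\chi_{2j+1}),\qquad m_*=\inf\{m\mid|V_m|>\delta\},\qquad t_m=\frac{\chi_{m\wedge m_*}-V_{m\wedge m_*}+\delta}{1+2\delta}.$$
Both $V_m$ and $t_m$ are martingales, and $t_{2j+2}=t_{2j+1}$. If $m_*$ is finite, it is even, so $t_{m_*}=t_{m_*-1}$. Therefore $0\les t_m\les1$ for all $m$. By Doob's inequality and \eqref{vert}, the event $m_*<\infty$ has probability at most $C\Lambda\varepsilon(\chi)/\delta^2$. Off this event, $|t_\infty-\chi_\infty|\les2\delta$.

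Conditions (b) and (a) give, respectively,
\begin{align*}
\dbE\big[f(t_{2j+1},J'_{2j+1})\bigm|\cF_{2j}\big]&\ges f(t_{2j},J'_{2j})-\big|\dbE\big[T[J'_{2j+1}-J'_{2j}]\bigm|\cF_{2j}\big]\big|,\\
\dbE\big[f(t_{2j+2},J'_{2j+2})\bigm|\cF_{2j+1}\big]&\ges f(t_{2j+1},J'_{2j+1}).
\end{align*}
Add the expectations, use \eqref{hor}, and pass to the limit by $L^2$ convergence. We obtain
$$\dbE f(t_\infty,J'_\infty)\ges\dbE f(t_0,J'_0)-\frac C{\sqrt{\log\Lambda}}.$$
Let $\varrho$ be a modulus of continuity of $f$ on $[0,1]\times\{|\zeta|=1\}$. By homogeneity and H\"older's inequality,
$$\dbE\big|f(t_\infty,J'_\infty)-f(\chi_\infty,J'_\infty)\big|\les C\varrho(2\delta)+C\big(\Lambda\varepsilon(\chi)/\delta^2\big)^{1-2/p}.$$
As $L\to\infty$, periodicity gives $(\chi_0,J'_0)\to(\theta,\zeta)$ uniformly. With \eqref{energy}, we conclude that
$$(A^\chi)^{-1}[(\zeta,0)]\ges f\Big(\frac{\theta+\delta}{1+2\delta},\zeta\Big)-\frac C{\sqrt{\log\Lambda}}-C\varrho(2\delta)-C\Big(\frac{\Lambda\varepsilon(\chi)}{\delta^2}\Big)^{1-2/p}.$$
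Let $A^\chi\to\diag(a,A(\theta)'')$. Then $\varepsilon(\chi)\to0$ by \eqref{defect}. Finally let $\delta\to0$ and $\Lambda\to\infty$.
\end{proof}

\section{Solution of Problem ($F_\theta$)}

Let $\theta_0=\max\{2\tau,1-2\tau\}$. By \eqref{range}, $\theta_0<\theta_*$. For $\theta_0\les s\les\theta_*$, define
\begin{equation}\label{q}
\phi(s)=\artanh\frac\tau R-\frac{\theta_*-s}R,\qquad q(s)=R\tanh\phi(s),\qquad\lambda(s)=\frac1{\cosh\phi(s)}.
\end{equation}
Since $\theta_*-s\les\tau$, we have $\phi(s)>0$. Hence
$$0<q(s)\les\tau=q(\theta_*),\qquad1-\lambda^2=\frac{q^2}{R^2},\qquad q'>0,\qquad\lambda'<0.$$
Put $\Sigma(t)=[\max\{t,\theta_0\},\theta_*]$ for $0\les t\les\theta_*$, and $\Sigma(t)=\{\theta_*\}$ for $\theta_*\les t\les1$.

\begin{theorem}\label{main}
Let {\rm(H)} and \eqref{normal} hold, and let $0<\theta\les\theta_*$.

{\rm(i)} For every $s\in\Sigma(\theta)$, the circle $\cC(\sigma,r)$ with
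\begin{equation}\label{band}
r+\sigma=q(s),\qquad r-\sigma=s-\theta
\end{equation}
is contained in $\sS_\theta$. No element of $\sS_\theta$ has the same $r$ and a larger $\sigma$.

{\rm(ii)} If in addition $\theta\ges\theta_0$, then
\begin{equation}\label{solid}
\sS_\theta=\Big\{S\in\dbS^2\Bigm|r\les\frac{1-\theta}2,\quad\underline\sigma_\theta(r)\les\sigma\les\bar\sigma_\theta(r)\Big\}.
\end{equation}
Here the graph of $\bar\sigma_\theta$ is given by \eqref{band} for $\frac{q(\theta)}2\les r\les\frac{1-\theta}2$, and
\begin{equation}\label{cap}
\bar\sigma_\theta(r)=\frac{R^2}{q(\theta)}-\sqrt{r^2+\frac{R^4}{q(\theta)^2}-R^2},\qquad0\les r\les\frac{q(\theta)}2.
\end{equation}
\end{theorem}

We first construct an admissible function, and then the microstructures that attain the resulting bound.

\subsection{An envelope of translation bounds}

For $s\in[\theta_0,\theta_*]$ and $t\in[0,1]$, set
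\begin{equation}\label{N}
K_s=K(\lambda(s)),\qquad N_s(t)=RP-sI+\big(q(s)+s-t\big)K_s^{-1}.
\end{equation}
Let $\sD=\{(s,t)\mid0\les t\les1,\ s\in\Sigma(t)\}$. So $(s,t)\in\sD$ means that $t\les s$ or $s=\theta_*$.

\begin{lemma}\label{alg}
{\rm(i)} For $(s,t)\in\sD$, the matrix $N_s(t)$ is indefinite, and
$$Q_s(t)\equiv I+tN_s(t)^{-1}\ges0,\qquad K_s+tN_s(t)^{-1}>0.$$
Moreover, $Q_s(0)=I$ and $Q_{\theta_*}(1)=B^{-1}$.

{\rm(ii)} For all $s\in[\theta_0,\theta_*]$ and $t\in[0,1]$,
\begin{equation}\label{dN}
\partial_sN_s(t)=(s-t)\,\partial_s(K_s^{-1})=(s-t)\lambda'(s)K_s^{-1}TK_s^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Write $q=q(s)$ and $u=q+s-t$. On $\sD$ we have $0\les u\les2s$. For real $c$,
$$\det(RP-cI+uK_s^{-1})=\frac{R^2}{q^2}u(u-2c)+c^2-R^2.$$
Taking $c=s<R$ shows that $\det N_s(t)<0$. Taking $c=s-t$ gives
\begin{equation}\label{detQ}
\det\big(N_s(t)+tI\big)=-(s-t)^2\Big(\frac{R^2}{q^2}-1\Big)\les0.
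\end{equation}
Hence $\det Q_s(t)\ges0$. Since $Q_s(t)$ has an eigenvalue at least $1$, it is nonnegative.

Next, $K_s+tN_s(t)^{-1}=K_sN_s(0)N_s(t)^{-1}$ is invertible on $\sD$. It is positive definite at $t=0$, and so it is positive definite throughout. Finally, $N_{\theta_*}(1)=S_B-I=(B^{-1}-I)^{-1}$.

(ii) In terms of $\phi=\phi(s)$,
$$K_s^{-1}=\frac{\cosh^2\phi\,I+\cosh\phi\,T}{\sinh^2\phi},\qquad q(s)K_s^{-1}=R\,\frac{\cosh\phi\,I+T}{\sinh\phi}.$$
As $\phi'=1/R$, this gives $\partial_s(qK_s^{-1})=I-K_s^{-1}$, and \eqref{dN} follows.
\end{proof}

For $w\in\dbC^2$, let
$$g_{s,w}(t,\zeta)=|\zeta|^2-K_s[\zeta-N_s(0)w]+tN_s(0)[w].$$
This is a real affine function of $(t,\zeta)$ plus $\lambda(s)T[\zeta]$. Part (ii) of the next lemma is the key estimate. It lets us use $g_{s,w}$ for $t>s$, where $Q_s(t)$ is no longer available.

\begin{lemma}\label{key}
{\rm(i)} If $(s,t)\in\sD$, then $Q_s(t)[\zeta]\ges g_{s,w}(t,\zeta)$, with equality if and only if $\zeta=N_s(t)w$.

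{\rm(ii)} Let $\theta_0\les s<\theta_*$, $s<t\les1$ and $\bar s=\min\{t,\theta_*\}$. Suppose that
\begin{equation}\label{cone}
T[K_s^{-1}w]\les0.
\end{equation}
Then $Q_{\bar s}(t)[\zeta]\ges g_{s,w}(t,\zeta)$ for all $\zeta$, and the inequality is strict if $w\ne0$.
\end{lemma}

\begin{proof}
Let $\bar N=N_s(t)+E$ be an invertible Hermitian matrix, and let $\eta=\zeta-\bar Nw$. Expanding the squares with $N_s(0)=N_s(t)+tK_s^{-1}$, we find
\begin{equation}\label{square}
|\zeta|^2+t\bar N^{-1}[\zeta]-g_{s,w}(t,\zeta)=t\bar N^{-1}[\eta]+K_s[\eta+Ew]-tE[w].
\end{equation}
With $E=0$, part (i) follows from Lemma \ref{alg}. For (ii), take $\bar N=N_{\bar s}(t)$, which is indefinite, and put $h=t-s$.

{\it Step 1. Elimination of $\eta$.} Since $\lambda(s)\ges\lambda(\bar s)$,
$$\tr(K_sK_{\bar s}^{-1})=2\,\frac{1-\lambda(s)\lambda(\bar s)}{1-\lambda(\bar s)^2}\les2.$$
Also $q(\bar s)+\bar s-t\ges0$ and $s\ges2\tau$. Therefore
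\begin{equation}\label{trace}
\tr(K_s\bar N)\les2q(\bar s)-2t\les s-2t=-(t+h).
\end{equation}
It follows that, for $0\les c\les t+h$,
$$\det(K_s\bar N+cI)=\det K_s\det\bar N+c\big(\tr(K_s\bar N)+c\big)<0.$$
So $K_s+c\bar N^{-1}$ stays invertible, hence positive definite, as $c$ increases from $0$ to $t+h$. In particular, $\bar N^{-1}\ges-K_s/(t+h)$. By Young's inequality,
$$\frac t{t+h}K_s[\eta]\les K_s[\eta+Ew]+\frac thK_s[Ew].$$
Thus the right side of \eqref{square} is at least $-t\Psi(E)$, where
$$\Psi(E)=E[w]+\frac1hK_s[Ew].$$

{\it Step 2. The sign of $\Psi(E)$.} Let $E_v=K_s^{-1}-K_v^{-1}$. By \eqref{dN} and an integration by parts,
$$E=\int_s^{\bar s}(t-v)\,\partial_vE_v\,dv=(t-\bar s)E_{\bar s}+\int_s^{\bar s}E_v\,dv.$$
The weights on the right have total mass $h$. So $E$ is an average of the matrices $hE_v$ with $s<v\les\bar s$. Since $\Psi$ is convex, it suffices to consider these matrices.

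Write $K_s^{-1}w=z_++z_-$ with $Tz_\pm=\pm z_\pm$, and let $\delta=\lambda(s)-\lambda(v)$. On the two eigenspaces of $T$, the matrix $K_v$ equals $k_\pm=1\mp\lambda(v)$, and $K_s$ equals $k_\pm\mp\delta$. The components of $E_vw$ are $\pm\delta z_\pm/k_\pm$. Consequently,
$$\Psi(hE_v)=h\delta\Big[\Big(1-\frac{\delta^2}{k_+^2}\Big)|z_+|^2-\Big(1-\frac{\delta^2}{k_-^2}\Big)|z_-|^2\Big].$$
We have $0<\delta<k_+<k_-$, and \eqref{cone} says that $|z_+|\les|z_-|$. Hence $\Psi(hE_v)\les0$, with strict inequality if $w\ne0$.
\end{proof}

\begin{proposition}\label{envelope}
The function
$$f(t,\zeta)=\max_{s\in\Sigma(t)}Q_s(t)[\zeta]$$
is admissible. More precisely, let $s$ attain the maximum at $(\bar t,\bar\zeta)$, where $\bar t>0$, and let $w=N_s(\bar t)^{-1}\bar\zeta$. Then $f\ges g_{s,w}$, with equality at $(\bar t,\bar\zeta)$. If $s<\theta_*$, then \eqref{cone} holds.
\end{proposition}

\begin{proof}
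Continuity and homogeneity are clear, and Lemma \ref{alg}(i) gives (a) and (c). By \eqref{dN},
$$\partial_vQ_v(\bar t)[\bar\zeta]=-\bar t\,(v-\bar t)\lambda'(v)\,T\big[K_v^{-1}N_v(\bar t)^{-1}\bar\zeta\big].$$
If $s<\theta_*$ and \eqref{cone} failed, this derivative would be positive for $v$ slightly larger than $s$. That contradicts the choice of $s$.

Lemma \ref{key}(i) now gives $f\ges g_{s,w}$ where $(s,t)\in\sD$, with equality at $(\bar t,\bar\zeta)$. Lemma \ref{key}(ii) gives the inequality for the remaining $t$. This proves (b) when $\bar t>0$. When $\bar t=0$, every $s$ attains the maximum; choose $s=\theta_*$ and use Lemma \ref{key}(i).
\end{proof}

Let $0<\theta\les\theta_*$, $a\in F_\theta$ and $s\in\Sigma(\theta)$. By Theorem \ref{jensen},
\begin{equation}\label{LMI}
a^{-1}\ges Q_s(\theta).
\end{equation}
The matrix $a^{-1}-I=\theta(S-\theta I)^{-1}$ is indefinite. So Lemma \ref{inv} turns \eqref{LMI} into $S\les\theta I+N_s(\theta)$. In the coordinates \eqref{coord}, this reads
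\begin{equation}\label{upper}
\sigma\les\theta-s+\frac u{1-\lambda(s)^2}-\sqrt{r^2+\frac{\lambda(s)^2u^2}{(1-\lambda(s)^2)^2}},\qquad u=q(s)+s-\theta.
\end{equation}
Equality holds in \eqref{upper} exactly when $a^{-1}-Q_s(\theta)$ is singular.

\subsection{Lamination}

The next lemma describes the effect of convexity in the coordinates \eqref{coord}.

\begin{lemma}\label{hull}
Suppose that $\cC(\sigma_1,r_1)\subseteq\sS_\theta$, where $\sigma_1,r_1>0$ and $\sigma_1+r_1<R$. Put
$$c=\frac{\sigma_1^2-r_1^2+R^2}{2\sigma_1},\qquad\sigma(r)=c-\sqrt{r^2+c^2-R^2}.$$
Then $\cC(\sigma(r),r)\subseteq\sS_\theta$ for $0\les r\les r_1$. On these circles,
\begin{equation}\label{plane}
\tr\big[(cI+RP)(I-a)\big]=\theta.
\end{equation}
\end{lemma}

\begin{proof}
The assumptions give $c>R$ and $\sigma(r_1)=\sigma_1$. The function $\sigma(r)$ decreases, while $\sigma(r)+r$ increases. Hence $\sigma(r)>0$ and $\sigma(r)+r<R$ for $r\les r_1$. The circles in question form a closed topological disc, on which $S_{22}<0<S_{11}$. So $a=I-\theta S^{-1}$ is defined there. From $\sigma^2-r^2=2c\sigma-R^2$ we get
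$$\det S=\sigma^2-r^2-R^2-2RX_{11}=c\tr S-R\tr(PS).$$
Division by $\det S$ gives $\tr[(cI+RP)S^{-1}]=1$, which is \eqref{plane}.

Thus $S\mapsto a$ embeds the disc in an affine plane. By invariance of domain, the relative boundary of the image lies in the image of $\cC(\sigma_1,r_1)$, and hence in $F_\theta$. A compact set lies in the convex hull of its boundary. Proposition \ref{basic}(i) finishes the proof.
\end{proof}

\begin{lemma}\label{rim}
For $\theta_0\les s\les\theta_*$, we have $\cC\big(\frac{q(s)}2,\frac{q(s)}2\big)\subseteq\sS_s$.
\end{lemma}

\begin{proof}
For $s=\theta_*$, apply Proposition \ref{basic}(ii) to $\sS_1=\cC(\tau,0)$ with $h=\tau$.

Next suppose that $\cC(\frac p2,\frac p2)\subseteq\sS_t$, with $0<h<p<R$ and $h<t$. Then $\cC(\frac{p-h}2,\frac{p+h}2)\subseteq\sS_{t-h}$. Apply Lemma \ref{hull} to this circle. Here $c=(R^2-ph)/(p-h)$. The number $\tilde p=R^2/c$ satisfies $0<\tilde p<p$ and $\sigma(\tilde p/2)=\tilde p/2$. Therefore
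\begin{equation}\label{step}
\cC\Big(\frac{\tilde p}2,\frac{\tilde p}2\Big)\subseteq\sS_{t-h},\qquad\artanh\frac{\tilde p}R=\artanh\frac pR-\artanh\frac hR.
\end{equation}
Given $s<\theta_*$, start from $(t,p)=(\theta_*,\tau)$ and perform $m$ such steps with $h=(\theta_*-s)/m$. As $m\to\infty$,
$$\artanh\frac\tau R-m\artanh\frac{\theta_*-s}{mR}\longrightarrow\phi(s)>0.$$
So all the steps are allowed when $m$ is large, and the final value of $p$ tends to $q(s)$. Since $\sS_s$ is closed, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Apply Proposition \ref{basic}(ii), with $h=s-\theta$, to the circle of Lemma \ref{rim}. This gives the circle \eqref{band}, on which $r=u/2$. For this $r$, the square root in \eqref{upper} equals $u/(1-\lambda(s)^2)-u/2$. So \eqref{upper} becomes $\sigma\les\theta-s+u/2$, and \eqref{band} is its equality case.

(ii) The right side of \eqref{upper} with $s=\theta_*$ is strictly decreasing in $r$, and it equals $\underline\sigma_\theta(r)$ at $r=\frac{1-\theta}2$. Hence $r\les\frac{1-\theta}2$ on $\sS_\theta$. With $s=\theta$, the right side of \eqref{upper} is \eqref{cap}. Together with (i) and Proposition \ref{lower}, this shows that $\sS_\theta$ lies in the solid on the right of \eqref{solid}.

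The boundary of the solid consists of the two graphs. The lower graph lies in $\sS_\theta$ by Proposition \ref{lower}. The upper one does so by (i) and by Lemmas \ref{rim} and \ref{hull}, where now $c=R^2/q(\theta)$. Every matrix of the solid lies between two boundary matrices, so it is indefinite by Lemma \ref{inv}. The map $S\mapsto I-\theta S^{-1}$ therefore takes the solid to a compact set whose boundary lies in $F_\theta$. By convexity, the whole set lies in $F_\theta$.
\end{proof}

\subsection{Transcendence and infinite rank}

Recall that $\theta_*>2/3$.

\begin{theorem}\label{trans}
Let {\rm(H)} hold, and let $0<\theta<\theta_*$.

{\rm(i)} The set $G_\theta$ is not semialgebraic.

{\rm(ii)} Under the normalization \eqref{normal}, let $S$ lie on a circle \eqref{band} with $s\in\Sigma(\theta)$ and $s<\theta_*$, or, when $\theta\ges\theta_0$, on the graph \eqref{cap}. Then the corresponding element of $G_\theta$ is not a laminate of finite rank with proportion $\theta$.

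{\rm(iii)} Suppose in addition that $n\ges4$ and $\mu_4<1<\mu_3$. Then $\overline{\{A_0,A_1\}}^{\,H}$ is not semialgebraic, and the matrices in {\rm(ii)} are not laminates of finite rank with any proportion.
\end{theorem}

\begin{proof}
(i) Suppose that $G_\theta$ is semialgebraic. By the Tarski--Seidenberg theorem, so is the set of pairs $(\sigma,r)$ occurring in $\sS_\theta$ for which $\sigma$ is maximal given $r$. Restrict $r$ to the interval covered by \eqref{band}, and apply the map $(\sigma,r)\mapsto(\theta+r-\sigma,r+\sigma)$. By Theorem \ref{main}(i), the result is the graph of $q$ over the non-degenerate interval $\Sigma(\theta)$. But $(R+q(s))/(R-q(s))$ is a positive multiple of $e^{2s/R}$. So a nonzero polynomial in $(s,e^{2s/R})$ would vanish on an interval, and then on $\dbR$ by analyticity. Letting $s\to\infty$ shows that this is impossible.

(ii) The matrices in question give equality in \eqref{upper} for some $s\in\Sigma(\theta)$ with $s<\theta_*$. Fix this $s$. It suffices to prove the following claim.

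\medskip

{\it If $0<t\les s$ and $A^*=\diag(a,A(t)'')$ is a laminate of finite rank with proportion $t$, then $a^{-1}>Q_s(t)$.}

\medskip

We use induction on the rank. For rank $0$ there is nothing to prove. Let $A^*=\cH[A_1^*,A_2^*;p,e]$, where $0<p<1$ and the $A_i^*$ have smaller rank and proportions $t_i$. Put $p_1=1-p$ and $p_2=p$. Compare the diagonal entries of index $l\ges3$ in \eqref{lam}, using $A_i^*\les A(t_i)$. This shows that $A_i^*=\diag(a_i,A(t_i)'')$ with $a_i\in F_{t_i}$, and that $(t_1-t_2)(\mu_l-1)e_l=0$. So $t_1=t_2$ or $e''=0$.

If the claim fails, then by \eqref{LMI} there is a $\zeta\ne0$ with $a^{-1}[\zeta]=Q_s(t)[\zeta]$. Let $J_1,J_2\in\dbC^n$ be the currents in the two layers when the mean current is $(\zeta,0)$. Then $(J_1-J_2)\cdot e=0$. With $\zeta_i=J_i'$,
\begin{equation}\label{layers}
\sum_ip_i\zeta_i=\zeta,\qquad a^{-1}[\zeta]=\sum_ip_i(A_i^*)^{-1}[J_i]\ges\sum_ip_ia_i^{-1}[\zeta_i].
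\end{equation}

If $t_1=t_2$, the induction hypothesis and $Q_s(t)\ges0$ give
$$a^{-1}[\zeta]>\sum_ip_iQ_s(t)[\zeta_i]\ges Q_s(t)[\zeta],$$
a contradiction.

If $e''=0$, then $\zeta_1-\zeta_2$ is a complex multiple of a real vector, so $T[\zeta_1-\zeta_2]=0$. By \eqref{LMI}, $s$ attains the maximum that defines $f(t,\zeta)$. Let $w=N_s(t)^{-1}\zeta\ne0$. By \eqref{layers}, Theorem \ref{jensen} and Proposition \ref{envelope},
$$a^{-1}[\zeta]\ges\sum_ip_ia_i^{-1}[\zeta_i]\ges\sum_ip_if(t_i,\zeta_i)\ges\sum_ip_ig_{s,w}(t_i,\zeta_i)=g_{s,w}(t,\zeta)=a^{-1}[\zeta].$$
Hence equality holds term by term. Choose $i$ with $t_i>0$. The strict inequality in Lemma \ref{key}(ii) excludes $t_i>s$. So $t_i\les s$, and
$$a_i^{-1}[\zeta_i]=Q_s(t_i)[\zeta_i]=g_{s,w}(t_i,\zeta_i).$$
By Lemma \ref{key}(i), $\zeta_i=N_s(t_i)w\ne0$. This contradicts the induction hypothesis, and the claim is proved.

(iii) Let $\diag(a,A(\theta)'')\in G_t$. The arithmetic mean bound gives $t\ges\theta$ in the third direction and $t\les\theta$ in the fourth. So $F_\theta$ is an affine section of $\overline{\{A_0,A_1\}}^{\,H}$, and every laminate in this section has proportion $\theta$. The proof of (i) shows that $F_\theta$ is not semialgebraic. Both assertions follow.
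\end{proof}

\section{A Three-Dimensional Example}

We first extract a linear bound from \eqref{LMI}. Let $\theta_0\les\theta\les\theta_*$ and $c=R^2/q(\theta)$. By \eqref{detQ}, the matrix
$$W=N_\theta(\theta)+\theta I=cI+RP+c\lambda(\theta)T$$
has rank one, so $Q_\theta(\theta)=W/(2c-\theta)$. Thus \eqref{LMI} gives $\tr(aW)\les2c-\theta$, that is,
\begin{equation}\label{linear}
\tr\big[(cI+RP)(I-a)\big]\ges\theta,\qquad\forall\,a\in F_\theta.
\end{equation}
By \eqref{plane}, equality holds on the graph \eqref{cap}.

Now take two uniaxial materials with a common axis:
$$A_0=\diag(3,1,1),\qquad A_1=\diag(1,2,2).$$
Then $(\mu_1,\mu_2,\mu_3)=(\frac13,2,2)$, and (H) holds. We have
$$\tau=\frac14,\qquad R=\frac54,\qquad\theta_0=\frac12,\qquad\theta_*=\frac34,\qquad\frac{c+R}{c-R}=\frac32\,e^{(8\theta-6)/5}.$$
The normalization \eqref{normal} gives $a_{11}=A^*_{11}/3$ and $a_{22}=A^*_{22}$. So for $\frac12\les\theta\les\frac34$, every $A^*\in G_\theta$ with $A^*_{33}=1+\theta$ satisfies
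\begin{equation}\label{exbound}
A^*_{22}\les1+\frac{2\theta}5+\frac32\,e^{(8\theta-6)/5}\Big(1-\frac{2\theta}5-\frac{A^*_{11}}3\Big).
\end{equation}

Let $\theta=\frac23$ and $A^*_{11}=\frac32$. For a diagonal matrix, this means $S_{11}=\frac43$. On the diagonal matrices of the graph \eqref{cap}, the entry $S_{11}$ takes every value in $[R,R+q(\theta)]$. This interval contains $\frac43$, since $q'<1$ gives $q(\frac23)>\frac16$. Hence \eqref{exbound} is attained:
\begin{equation}\label{number}
\max\Big\{A^*_{22}\Bigm|A^*\in G_{2/3},\ A^*_{11}=\frac32,\ A^*_{33}=\frac53\Big\}=\frac{19}{15}+\frac7{20}\,e^{-2/15}=1.572977\ldots
\end{equation}
All the data of this design problem are rational, while its value is transcendental by Hermite's theorem.

For comparison, the diagonal sequential laminate with base $A_0$ that meets the same constraints has $A^*_{22}=\frac{11}7=1.571428\ldots$ Stacking the two simple laminates normal to the first and second axes gives $\frac{151}{96}=1.572916\ldots$ The numerical gain from the infinite construction is thus small here.

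\section{Concluding Remarks}

Under (H), the relaxed control set of a two-material problem contains a transcendental surface, and finitely many laminations do not reach it. The surface arises from two operations that do not commute: layering with $A_0$ in the plane, and taking convex combinations at a fixed proportion. Their alternation is governed by the addition law \eqref{step} for the hyperbolic tangent. Theorem \ref{jensen} shows that arbitrary microstructures cannot improve on it.

Our results concern one face of $G_\theta$, and the description of that face is complete only for $\theta_0\les\theta\les\theta_*$. The restriction $\tau<\frac13$ is used to obtain \eqref{trace}, and we do not claim that it is sharp. The matrices constructed here are limits of laminates, so they do not decide whether laminates are dense in $G_\theta$. Finally, for $n=3$ our proof needs prescribed proportions. It leaves open whether $\overline{\{A_0,A_1\}}^{\,H}$ is always semialgebraic in that dimension.

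\end{document}
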